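# A Parameter-Free Zeroth-Order Method Whose Cost Is the Description Length of the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization with two function values per sample. The parameter-free method POEM of Ren and Luo has oracle complexity $\tilde O(dL^2D^2/\epsilon^2)$, wherever the solution lies. We give a **p**arameter-free ze**ro**th-order method with **s**olution **e**ncodings (PROSE). Its bound replaces the dimension by the compressibility of the solution under any code fixed in advance, and is optimal up to a constant for every distortion profile. Conversely, every zeroth-order algorithm determines a code with which PROSE reproduces its rates $T^{-\alpha}$, $\alpha\le 1/2$, at all points of the domain simultaneously, up to logarithmic factors and an additive $\tilde O(LD/T)$. A polynomial-time version adapts to the unknown sparsity and distance of the solution.

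## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x)=\mathbb E_\xi[F(x;\xi)].\tag{1}$$
Here $\mathcal X\subset\mathbb R^d$ is a known compact convex set of diameter $D$, and each $F(\cdot;\xi)$ is convex and $L$-Lipschitz with $L$ unknown. One call to the stochastic zeroth-order oracle (SZO) evaluates a fresh sample at two points.

Random finite differences solve (1) with $O(dL^2D^2/\epsilon^2)$ calls when suitably tuned, and this is optimal in the worst case [1, 2]. Ren and Luo [3] removed the tuning by building on the DoG step size [4]. Their main theorem bounds a conditional expectation of the error of POEM, on a high-probability event, by
$$O\Big(\Big(\frac dT+\sqrt{\frac dT}\Big)\theta_{T,\delta}\,LD\Big(1+\log\frac D{r_\epsilon}\Big)\Big),\tag{2}$$
where $r_\epsilon\in(0,D]$ is an initial movement and $\theta_{T,\delta}$ is a logarithmic confidence factor.

Several other methods also adapt to $L$. Akhavan et al. [5] and Janz et al. [6] treat $\ell_p$ geometries, the latter with high probability. Their bounds depend on the range of a chosen regularizer, and they already attain the Euclidean worst-case rate without logarithms. Dorn et al. [7] add acceleration and adaptive batches, keeping the factor $\sqrt d$ in the statistical term. That factor can be reduced if the gradients are sparse [8] or lie in a supplied subspace [9]. Comparator-adaptive methods [10, 11, 12] adapt to the size of the solution in prescribed norms, at the cost of logarithmic factors.

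The worst-case lower bound says only that some solutions are expensive to find. We ask how the cost can depend on the solution when nothing further is assumed about $F$.

Fix any list of points of $\mathcal X$. Let $e_n(u)$ be the distance from $u$ to the first $2^n$ entries, which is the error of the best $n$-bit description of $u$. We prove the following.

- The leading term in the error of PROSE at a solution $x_\star$ is
$$\frac L{\sqrt T}\sum_{n=0}^{T-1}\frac{e_n(x_\star)}{\sqrt{n+1}}.$$
The dimension does not appear, and the method knows neither $L$ nor the numbers $e_n(x_\star)$ (Theorem 1).
- This expression is optimal up to a constant for every sequence $(e_n)$ (Theorem 2).
- Every algorithm yields a list in which $O(n\log\log d)$ bits describe each point about as accurately as the algorithm locates it with $n$ calls. Thus lists nearly account for all achievable solution-dependent rates (Theorem 3).

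**Table 1.** SZO complexity for expected error $\epsilon$. For PROSE we take $r_\epsilon=D$. Here $\gamma=\sum_{n\ge0}e_n(x_\star)/\sqrt{n+1}$, $s_0=\|x_\star-x_0\|$, and $x_\star-x_0$ has at most $q$ nonzero coordinates. None of $\gamma,s_0,q$ is an input.

| Method | Needs $L$ | SZO complexity |
|---|---|---|
| Tuned finite differences [2] | Yes | $O(dL^2D^2/\epsilon^2)$ |
| POEM [3] (conditional expectation) | No | $\tilde O(dL^2D^2/\epsilon^2)$ |
| [5, 6, 7], Euclidean case | No | $O(dL^2D^2/\epsilon^2)$ |
| PROSE, any list (Theorem 1) | No | $O(L^2(\gamma^2+D^2)/\epsilon^2)$ |
| PROSE, polynomial time (Corollary 1) | No | $O(L^2(s_0^2\,q\log(ed/q)+D^2)/\epsilon^2)$ |

The construction uses known tools: AdaHedge [13], the separation of length from direction [10], Cutkosky's treatment of constraints [14], and the Prod update with doubling [15]. The sum above is the pointwise form of Talagrand's generic chaining functional [16], and chaining has been used in online prediction before [17, 18]. Theorem 2 is a weighted version of the testing arguments in [1, 6]. Theorem 3 uses Shtarkov's maximal-likelihood envelope [19]. The contributions here are the pointwise guarantee for two-point feedback and the conversion of arbitrary algorithms into codes.

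## 2 Preliminaries

### 2.1 Notation and Assumptions

The norm is Euclidean and $\Pi$ is the projection onto $\mathcal X$. The letters $c,C$ denote positive numerical constants that may change between occurrences. The assumptions are those of [3].

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter $D>0$.

**Assumption 2.** Every $F(\cdot;\xi)$ is convex and $L$-Lipschitz on $\mathbb R^d$, where $L>0$.

**Assumption 3.** Given $x,y\in\mathbb R^d$, the oracle draws an independent $\xi$ and returns $F(x;\xi)$ and $F(y;\xi)$.

**Definition 1.** A *code* is a sequence $c_1,c_2,\ldots$ in $\mathcal X$. Its initial point is $x_0=c_1$. For $u\in\mathcal X$, put
$$e_n(u)=\min_{i\le2^n}\|u-c_i\|,\qquad \gamma_T(u)=\sum_{n=0}^{T-1}\frac{e_n(u)}{\sqrt{n+1}}.$$

### 2.2 Randomized Smoothing

Let $f_\mu(x)$ be the average of $f$ over the ball of radius $\mu$ around $x$. For $v$ uniform on the unit sphere, define
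$$g(x,\mu)=\frac d{2\mu}\big(F(x+\mu v;\xi)-F(x-\mu v;\xi)\big)v.$$

**Lemma 1** ([2, 20]; see [3, Lemmas 1 and 2]). The function $f_\mu$ is convex and differentiable, $|f_\mu-f|\le L\mu$, and $\mathbb E\,g(x,\mu)=\nabla f_\mu(x)$.

## 3 Parameter-Free Optimization over a Dictionary

The estimator $g$ can have typical length $L\sqrt d$, but its component in any fixed direction has size $O(L)$. PROSE therefore treats candidate directions as experts and never uses $\|g\|$.

Put $K=\lfloor\log_2T\rfloor$. A *dictionary* consists of nonempty subsets $V_0,\ldots,V_K$ of the unit ball with $|V_k|\le4^{2^k}$. A code gives the dictionary
$$A_k=\{c_i:i\le2^{2^k-1}\},\qquad V_k=\{0\}\cup\Big\{\frac{a-a'}{\|a-a'\|}:a,a'\in A_k,\ a\ne a'\Big\}.\tag{3}$$

We use the following form of AdaHedge [13], denoted $\mathrm{Hedge}(\pi,h)$. It has a positive prior $\pi$ on a finite set $I$ and a parameter $h\ge1$. For losses $l_t(i)$ with partial sums $S_t(i)$, let
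$$M_t(\beta)=-\beta\log\sum_i\pi_ie^{-S_t(i)/\beta},\qquad M_t(0)=\min_iS_t(i).$$
Starting from $\beta_1=0$, it plays $p_t(i)\propto\pi_ie^{-S_{t-1}(i)/\beta_t}$. If $\beta_t=0$, it plays a minimizer of $S_{t-1}$. It then sets
$$\Delta_t=\langle p_t,l_t\rangle-M_t(\beta_t)+M_{t-1}(\beta_t),\qquad\beta_{t+1}=\beta_t+\Delta_t/h.$$

**Algorithm 1 (PROSE).**

*Input:* $x_0\in\mathcal X$, $r_\epsilon\in(0,D]$, $T\ge1$, and a dictionary.

Set $\lambda=1+\log(3D/r_\epsilon)$, $\rho_1=r_\epsilon$ and $b=0$. For each $k$, start $\mathrm{Hedge}(\text{uniform},2^k)$ on $V_k$. Start a master $\mathrm{Hedge}(\pi,1)$ on $\{0,\ldots,K\}$ with $\pi_k\propto2^{-k}$. For $t=1,\ldots,T$:

1. Let $w_{t,k}$ be the mean of the distribution of learner $k$. Let $w_t$ be the master's weighted average of the $w_{t,k}$.
2. Set $y_t=x_0+\rho_tw_t$ and $x_t=\Pi(y_t)$. Let $\nu_t$ be the unit vector along $y_t-x_t$, or zero if $y_t=x_t$.
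3. Set $\mu_t=r_\epsilon/\sqrt t$, draw $g_t=g(x_t,\mu_t)$, and put $\tilde g_t=g_t+\max\{0,-\langle g_t,\nu_t\rangle\}\nu_t$.
4. Give learner $k$ the losses $\langle\tilde g_t,z\rangle$, $z\in V_k$. Give the master the losses $\langle\tilde g_t,w_{t,k}\rangle$.
5. Put $\ell_t=\langle\tilde g_t,w_t\rangle$ and $\sigma_t=2\max_{s\le t}|\ell_s|+(\sum_{s\le t}\ell_s^2/\lambda)^{1/2}$.
6. If $\sigma_t>b$, reset $b=2\sigma_t$ and $\rho_{t+1}=r_\epsilon$. Otherwise set $\rho_{t+1}=\min\{3D,\rho_t(1-\ell_t/b)\}$, with $0/0=0$.

*Output:* $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$.

The algorithm makes $T$ oracle calls. Unlike POEM, it uses the diameter of the known domain. It needs no parameter of the objective and no confidence level.

## 4 The Complexity Analysis

Proofs for this section are in Appendix B. Write $\mathbb E_t$ for expectation given the rounds before $t$. By Jensen's inequality and Lemma 1, every $u\in\mathcal X$ satisfies
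$$T\big(f(\bar x_T)-f(u)\big)\le\underbrace{\sum_t\langle g_t,x_t-u\rangle}_{\text{regret}}+\underbrace{\sum_t\langle\mathbb E_tg_t-g_t,x_t-u\rangle}_{\text{sampling error}}+\underbrace{4Lr_\epsilon\sqrt T}_{\text{smoothing error}}.\tag{4}$$
The first step removes the constraint while keeping every directional component small.

**Lemma 2.** For $u\in\mathcal X$ we have $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle$. There is $G=CL$ such that, for every $w$ determined by the past with $\|w\|\le1$,
$$\mathbb E_te^{|\langle g_t,w\rangle|/G}\le2,\qquad\mathbb E_te^{|\langle\tilde g_t,w\rangle|/G}\le2.$$

The next two lemmas control the direction and the length.

**Lemma 3.** Suppose $1\le h\le T$, $\log|I|\le2\sqrt{hT}$, and $\mathbb E_te^{|l_t(i)|/G}\le2$ for all $t,i$. For $\theta>0$, with probability at least $1-2e^{-\theta}$, $\mathrm{Hedge}(\pi,h)$ satisfies
$$\sum_t\big(\langle p_t,l_t\rangle-l_t(i)\big)\le CG\Big(1+\frac{\log(1/\pi_i)}h\Big)\big(\sqrt{hT}+\theta\big)\quad\text{for all }i\in I.$$

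**Lemma 4.** For every $a\in[0,3D]$,
$$\sum_t(\rho_t-a)\ell_t\le C\big(r_\epsilon+a\sqrt\lambda\big)\Big(\sum_t\ell_t^2\Big)^{1/2}+CD\lambda\max_t|\ell_t|.$$

Define the dimension-free remainders
$$R_T=\frac{D(\lambda+\log2T)\log 2T}T,\qquad R_{T,\delta}=D\sqrt{\frac{\log(2/\delta)}T}+\frac{D(\lambda+\log2T)\log(2T/\delta)}T.$$

**Proposition 1.** Let $u=x_0+\sum_{k=0}^Ka_kz_k\in\mathcal X$, where $z_k\in\operatorname{conv}V_k$, $a_k\ge0$ and $a=\sum_ka_k\le3D$. Then
$$\mathbb Ef(\bar x_T)-f(u)\le CL\Big(\frac{\sum_k2^{k/2}a_k+a\sqrt\lambda+r_\epsilon}{\sqrt T}+R_T\Big).$$
For $\delta\in(0,1)$, the same bound with $R_{T,\delta}$ in place of $R_T$ holds for $f(\bar x_T)-f(u)$ with probability at least $1-\delta$.

Successively finer descriptions of a point provide such a representation.

**Lemma 5.** For the dictionary (3) and any $u\in\mathcal X$, there is $u'=x_0+\sum_ka_kz_k\in\mathcal X$, with $z_k\in V_k$ and $a_k\ge0$, such that
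$$\sum_ka_k\le3\|u-x_0\|,\qquad\sum_k2^{k/2}a_k\le9\gamma_T(u),\qquad\|u-u'\|\le\frac{6\gamma_T(u)}{\sqrt T}.$$

Applying Proposition 1 to $u'$ and using $f(u')-f(u)\le L\|u-u'\|$ proves the main result.

**Theorem 1.** Under Assumptions 1–3, run PROSE with any code and any $r_\epsilon\in(0,D]$. For every $u\in\mathcal X$,
$$\boxed{\ \mathbb Ef(\bar x_T)-f(u)\le CL\Big(\frac{\gamma_T(u)+\|u-x_0\|\sqrt\lambda+r_\epsilon}{\sqrt T}+R_T\Big).\ }$$
For each $u$ and $\delta\in(0,1)$, the same bound with $R_{T,\delta}$ in place of $R_T$ holds for $f(\bar x_T)-f(u)$ with probability at least $1-\delta$. In particular, for $r_\epsilon=D$,
$$\mathbb Ef(\bar x_T)-f(x_\star)\le\frac{CL(\gamma_T(x_\star)+D)}{\sqrt T}.\tag{5}$$

The dictionary (3) can be exponentially large, so Theorem 1 is a statement about oracle complexity. The following version is also computationally efficient.

**Corollary 1.** There is an explicit dictionary for which each iteration takes one projection and $\mathrm{poly}(d)\log2T$ real operations, including exponentials and logarithms. For every $q\in\{1,\ldots,d\}$ and every $u\in\mathcal X$ such that $u-x_0$ has at most $q$ nonzero coordinates, the bounds of Theorem 1 hold with $\gamma_T(u)$ replaced by
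$$\|u-x_0\|\sqrt{q\log(ed/q)}.$$

**Remark 1.** Even for $q=d$, Corollary 1 gives the high-probability error
$$CL\Big(\frac{s_0\sqrt{d+\lambda}+r_\epsilon}{\sqrt T}+R_{T,\delta}\Big).$$
Compared with (2), $\sqrt d$ multiplies $s_0$ instead of $D$, no logarithm multiplies the dimension, and no conditional expectation is taken. This bound is never larger in order than (2). For the comparison we read $\theta_{T,\delta}$ as $\log(60\log(6T)/\delta)$, as in [4]. The formula printed in [3] places $\delta$ inside both logarithms, but a dependence of order $\sqrt{\log(1/\delta)}$ is unavoidable [21, Proposition 1].

One need not decide in advance which kind of description suits the solution.

**Corollary 2.** Given $x_0\in\mathcal X$ and countably many codes with functionals $\gamma_T^{(j)}$, there is one code starting at $x_0$ such that, for all $u,j,T$,
$$\gamma_T(u)\le4\gamma_T^{(j)}(u)+C\|u-x_0\|\sqrt{\log2j}.$$
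Given any sets $S_1,S_2,\ldots\subseteq\mathcal X$, the codes can be chosen so that $\gamma_T^{(j)}(u)\le C\,\mathbb E\sup_{x\in S_j}\langle Z,x\rangle$ for all $u\in S_j$, where $Z$ is standard Gaussian.

For example, consider $m\times m$ matrices, so that $d=m^2$. Take the sets on which $u-x_0$ has rank at most $q\le m$ and norm at most $2^ir_\epsilon$, for $0\le i\le\lceil\log_2(D/r_\epsilon)\rceil$. The Gaussian expectation above is at most $2^{i+1}r_\epsilon\sqrt{qm}$. The leading error is therefore $L(s_0+r_\epsilon)\sqrt{(qm+\lambda)/T}$, with the rank and the distance both unknown.

## 5 Lower Bounds and Universality

Proofs for this section are in Appendix C. A *method* specifies, for each budget $n\ge1$, a measurable procedure that makes $n$ oracle calls and always returns a point $\hat x_n\in\mathcal X$. It may be adaptive and randomized, query anywhere in $\mathbb R^d$, and know that $L=1$. Its error at $u$ is
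$$\operatorname{err}_n(u)=\sup\big(\mathbb Ef(\hat x_n)-f(u)\big),$$
where the supremum is over instances with $L=1$ whose unique minimizer on $\mathcal X$ is $u$.

First, no better function of the distortions can replace $\gamma_T$.

**Theorem 2.** Let $\varepsilon_0\ge\cdots\ge\varepsilon_{T-1}\ge0$ with $\varepsilon_0>0$. There are a box of diameter at most $\varepsilon_0$ and a code on it such that every vertex $u$ has $e_n(u)\le\varepsilon_n$ for $n<T$, and every method satisfies
$$\max_{u\text{ a vertex}}\operatorname{err}_T(u)\ge\frac c{\sqrt T}\sum_{n=0}^{T-1}\frac{\varepsilon_n}{\sqrt{n+1}}.$$

This matches (5) up to a constant. It leaves open whether, on a given domain, another method could favor solutions in a way that no code captures. To address this we limit the information in an answer, even though the answer consists of two exact real numbers. Put
$$M=24+8\log2d,\qquad\kappa=3+\lceil\log_2M\rceil=O(\log\log(16d)).$$

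**Lemma 6.** There are instances $F_u$, $u\in\mathcal X$, with $L=1$ and objectives $\|x-u\|/4$, with the following property. For every method and every $n$, there is a probability measure $Q$ on $\mathcal X$ such that
$$\mathbb P_u(\hat x_n\in E)\le M^nQ(E)\quad\text{for all }u\text{ and all Borel }E.$$

**Theorem 3.** For every domain satisfying Assumption 1 and every method, there is a code such that, for all $u\in\mathcal X$ and $n\ge1$,
$$e_0(u)\le4\operatorname{err}_1(u),\qquad e_{\kappa n}(u)\le24\operatorname{err}_n(u).\tag{6}$$
Run PROSE with this code and $r_\epsilon=D/T$. Suppose that $\operatorname{err}_n(u)\le Hn^{-\alpha}$ for $1\le n\le T$, where $H\ge0$ and $\alpha\in[0,1/2]$ may depend on $u$. Then, on every instance and without knowing $L$,
$$\mathbb Ef(\bar x_T)-f(u)\le CL\sqrt\kappa\,\min\Big\{\frac1{1-2\alpha},\log2T\Big\}\frac H{T^\alpha}+\frac{CLD\log^22T}T.$$

**Remark 2.** By Corollary 2, a single code competes in this sense with any countable collection of methods. The extra error against the $j$-th method is $CL\|u-x_0\|\sqrt{\log(2jT)/T}$.

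## 6 Conclusion

The dimension in the guarantee of POEM can be replaced by the description complexity of the individual solution, without knowledge of the Lipschitz constant. The resulting functional is sharp, and codes nearly reproduce the solution-dependent rates of all two-point methods.

Three limitations remain. The comparison in Theorem 3 loses $\sqrt\kappa\log2T$ at $\alpha=1/2$. It concerns guarantees that hold at all budgets up to $T$. Finally, we have an efficient implementation only for the dictionary of Corollary 1, and we have not tested the method numerically.

## Appendix A. Some Basic Results

**Lemma 7** (Lévy's inequality; see [2]). If $v$ is uniform on the unit sphere in $\mathbb R^d$ and $\psi$ is $\sqrt d$-Lipschitz, then $\mathbb P(|\psi(v)-\mathbb E\psi(v)|\ge t)\le2e^{-ct^2}$.

**Lemma 8** (majorizing measure theorem [16, Chapter 2]). Every nonempty bounded $S\subset\mathbb R^d$ has subsets $B_k$ with $|B_0|=1$ and $|B_k|\le2^{2^k}$ such that
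$$\sup_{u\in S}\sum_{k\ge0}2^{k/2}\operatorname{dist}(u,B_k)\le C\,\mathbb E\sup_{x\in S}\langle Z,x\rangle.$$

Lemma 8 is used only for the last sentence of Corollary 2. We also use the following consequence of the exponential series:
$$e^{\omega z}\le1+\omega z+\omega^2e^{|z|}\qquad(0\le\omega\le1).\tag{7}$$

**Lemma 9.** Let $Z_1,\ldots,Z_T$ be adapted, with $\mathbb E_te^{|Z_t|/G}\le2$. Each of the following holds with probability at least $1-e^{-\theta}$:
$$\sum_t(\mathbb E_tZ_t-Z_t)\le CG(\sqrt{T\theta}+\theta),\qquad\max_t|Z_t|\le G(\log2T+\theta),\qquad\Big(\sum_tZ_t^2\Big)^{1/2}\le CG(\sqrt T+\theta).$$

*Proof.* Take $G=1$. By (7), $\mathbb E_te^{\omega(\mathbb E_tZ_t-Z_t)}\le e^{2\omega^2}$. Markov's inequality with $\omega=\min\{1,\sqrt{\theta/T}\}$ gives the first bound. The second is a union bound.

For the third, put $\phi_t=\min\{Z_t^2/\sqrt T,|Z_t|\}$. Splitting the terms according to whether $|Z_t|\le\sqrt T$ gives $(\sum Z_t^2)^{1/2}\le\sqrt T+\sum\phi_t$. Also,
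$$e^{\phi_t/2}\le1+\frac{Z_t^2e^{|Z_t|/2}}{2\sqrt T}\le1+\frac{2e^{|Z_t|}}{\sqrt T}.$$
Hence $\mathbb Ee^{\sum\phi_t/2}\le e^{4\sqrt T}$, and Markov's inequality applies. ∎

## Appendix B. The Proofs for Section 4

### B.1 Proof of Lemma 2

The projection satisfies $\langle\nu_t,x_t-u\rangle\ge0$, and step 3 ensures $\langle\tilde g_t,\nu_t\rangle\ge0$. Therefore
$$\langle g_t,x_t-u\rangle\le\langle\tilde g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle.$$

Condition on the past and on $\xi$. Then $\langle g_t,w\rangle=LY_1Y_2$, where
$$Y_1=\frac{\sqrt d\,\big(F(x_t+\mu_tv;\xi)-F(x_t-\mu_tv;\xi)\big)}{2L\mu_t},\qquad Y_2=\sqrt d\,\langle v,w\rangle.$$
Both are odd, $\sqrt d$-Lipschitz functions of $v$. Lemma 7 gives $\mathbb Ee^{Y_i^2/C_0}\le2$ for a numerical $C_0$. Since $2|Y_1Y_2|\le Y_1^2+Y_2^2$, Cauchy–Schwarz gives $\mathbb E_te^{|\langle g_t,w\rangle|/(C_0L)}\le2$.

Finally, $|\langle\tilde g_t,w\rangle|\le|\langle g_t,w\rangle|+|\langle g_t,\nu_t\rangle|$, and $\nu_t$ is determined by the past. Cauchy–Schwarz proves the claim with $G=2C_0L$. ∎

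### B.2 Proof of Lemma 3

The increment $M_t(\beta_t)-M_{t-1}(\beta_t)$ lies between $\min_il_t(i)$ and $\langle p_t,l_t\rangle$. Thus $0\le\Delta_t\le2\max_i|l_t(i)|$.

The formula $M_t(\beta)=\min_p\{\langle p,S_t\rangle+\beta\,\mathrm{KL}(p\|\pi)\}$ shows that $M_t$ is nondecreasing and at most $S_t(i)+\beta\log(1/\pi_i)$. Telescoping gives
$$\sum_t\langle p_t,l_t\rangle\le h\beta_{T+1}+M_T(\beta_{T+1})\le S_T(i)+\Big(1+\frac{\log(1/\pi_i)}h\Big)\sum_t\Delta_t.$$
It remains to bound $\sum_t\Delta_t$. Put $\beta^*=4G\sqrt{T/h}$.

The rounds with $\beta_t<\beta^*$ form an initial segment. They contribute at most $h\beta^*+2\max_{t,i}|l_t(i)|$. With probability at least $1-e^{-\theta}$, this is at most
$$4G\sqrt{hT}+2G\big(\log(2T|I|)+\theta\big)\le CG(\sqrt{hT}+\theta).$$

For a round with $\beta_t\ge\beta^*$, set
$$\omega=\frac{4G}{\beta_t}\le\sqrt{\frac hT}\le1,\qquad z_i=\frac{\langle p_t,l_t\rangle-l_t(i)}{4G},\qquad W=\sum_ip_t(i)e^{|z_i|}.$$
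Then $X=\Delta_t/(4G)$ equals $\omega^{-1}\log\sum_ip_t(i)e^{\omega z_i}$. Jensen's inequality gives $e^X\le W$. Since $\sum_ip_t(i)z_i=0$, (7) gives $X\le\omega W$. Consequently
$$e^X\le1+Xe^X\le1+\omega W^2.$$
Two further applications of Jensen's inequality give
$$W^2\le\Big(\sum_ip_t(i)e^{|l_t(i)|/(4G)}\Big)^4\le\sum_ip_t(i)e^{|l_t(i)|/G}.$$
Thus $\mathbb E_te^X\le1+2\sqrt{h/T}$. The event $\beta_t\ge\beta^*$ is determined by the past, so these bounds can be multiplied. By Markov's inequality, these rounds contribute at most $4G(2\sqrt{hT}+\theta)$ with probability at least $1-e^{-\theta}$. ∎

### B.3 Proof of Lemma 4

Call a round *large* if $|\ell_t|>b/2$, with $b$ taken at the start of the round. A large round causes a reset, after which $b\ge4|\ell_t|$. The absolute losses in successive large rounds therefore at least double. Since $\rho_t\in(0,3D]$, these rounds contribute at most $6D\max_t|\ell_t|$. The other rounds with $b=0$ contribute nothing.

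Consider a maximal run of rounds with the same $b>0$. It starts with $\rho_t=r_\epsilon$, and only its last round can cause a reset or be large. Define
$$\Psi(\rho)=\rho-a+a\log(a/\rho)\ge0,$$
with $0\log0=0$. This function increases for $\rho\ge a$. In a round that is not large, $z=\ell_t/b$ lies in $[-1/2,1/2]$, so $-\log(1-z)\le z+z^2$. Hence
$$\Psi\big(\min\{3D,\rho_t(1-z)\}\big)\le\Psi(\rho_t)-z(\rho_t-a)+az^2.$$

Every round without a reset has $\sigma_t\le b$. So the rounds of the run that are not large satisfy $\sum z^2\le\lambda+1/4$. Also $\Psi(r_\epsilon)\le r_\epsilon+a(\lambda-2)$. Telescoping, these rounds contribute at most $b(r_\epsilon+2a\lambda)$.

The successive values of $b$ at least double and never exceed $2\sigma_T$. The total is therefore at most
$$4\sigma_T(r_\epsilon+2a\lambda)+6D\max_t|\ell_t|.$$
Substituting the definition of $\sigma_T$ completes the proof. ∎

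### B.4 Proof of Proposition 1

By Lemma 2,
$$\sum_t\langle g_t,x_t-u\rangle\le\sum_t(\rho_t-a)\ell_t+\sum_ka_k\Big[\sum_t\langle\tilde g_t,w_t-w_{t,k}\rangle+\sum_t\langle\tilde g_t,w_{t,k}-z_k\rangle\Big].$$
Lemma 2 also verifies the moment conditions of Lemmas 3 and 9. The cardinality condition of Lemma 3 holds because $\log|V_k|\le2^{k+1}$, $2^k\le T$ and $K+1\le T$.

Bound the first sum by Lemmas 4 and 9. Apply Lemma 3 to the master, and to each learner with $\theta+\log(K+1)$ in place of $\theta$. The losses are linear, so the learners' bounds extend to $\operatorname{conv}V_k$. The $k$-th bracket is then at most
$$CL\big((k+2)(\sqrt T+\theta)+\sqrt{2^kT}+\theta\big)\le CL\big(\sqrt{2^kT}+\theta\log2T\big).$$
Altogether, with probability at least $1-6e^{-\theta}$, the regret in (4) is at most
$$CL\sqrt T\Big(\sum_k2^{k/2}a_k+a\sqrt\lambda+r_\epsilon\Big)+CLD(\lambda+\log2T)(\log2T+\theta).$$

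Integrating this tail proves the bound in expectation, since the sampling error has mean zero. By Lemmas 2 and 9, the sampling error is at most $CLD(\sqrt{T\theta}+\theta)$ with probability at least $1-e^{-\theta}$. Taking $\theta=\log(7/\delta)$ proves the second claim. ∎

### B.5 Proof of Lemma 5

Put $d_k=\operatorname{dist}(u,A_k)=e_{2^k-1}(u)$. Grouping the terms of $\gamma_T$ into dyadic blocks gives
$$\gamma_T(u)\le\sum_{k=0}^K2^{k/2}d_k\le2\gamma_T(u).\tag{8}$$
Set $k_0=0$. Let $k_{j+1}$ be the least $k\le K$ with $d_k<d_{k_j}/2$, and stop at $k_J$ when there is none. Let $u_j$ be a point of $A_{k_j}$ nearest to $u$. Then $u_0=x_0$, and we take $u'=u_J$.

The increment $u_{j+1}-u_j$ is a positive multiple of a unit vector in $V_{k_{j+1}}$, and
$$\|u_{j+1}-u_j\|\le\tfrac32d_{k_j}\le3d_{k_{j+1}-1}.$$
Let $a_{k_{j+1}}$ be this length, and set the other $a_k$ to zero. The first inequality and the geometric decay of $d_{k_j}$ give $\sum a_k\le3d_0$. The second inequality and (8) give $\sum2^{k/2}a_k\le6\sqrt2\,\gamma_T(u)$. Finally,
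$$\|u-u'\|\le2d_K\le4\cdot2^{-K/2}\gamma_T(u)\le6\gamma_T(u)/\sqrt T.\qquad∎$$

### B.6 Proof of Corollary 1

For $1\le m\le d$, let
$$W_m=\{z/(2\sqrt m):z\in\mathbb Z^d,\ \|z\|^2\le4m\}.$$
Each such $z$ has $\|z\|_1\le4m$, so $|W_m|\le2^{4m}\binom{d+4m}{4m}\le(7d/m)^{4m}$. Take $V_k=W_m$ for the largest $m\le d$ with $4m\log(7d/m)\le2^k$. If there is no such $m$, take $V_k=\{0\}$.

Put $s=\|u-x_0\|$, and let $k$ be least with $2^k\ge4q\log(7d/q)$. If $s=0$ or $k>K$, apply Proposition 1 to $x_0$ and use $f(x_0)-f(u)\le Ls$. This suffices because $k>K$ implies $8q\log(7d/q)>T$.

Otherwise $V_k=W_m$ with $m\ge q$. The vector $\sqrt m(u-x_0)/s$ is a convex combination of its coordinatewise integer roundings, each of norm at most $\sqrt m+\sqrt q\le2\sqrt m$. Thus $u-x_0\in2s\operatorname{conv}V_k$. Apply Proposition 1 with $a_k=2s$, noting that $2^k\le8q\log(7d/q)$.

The cumulative losses of each learner are linear in $z$, so its weights factor over coordinates. Its normalizing sum, its mean, and a minimizer of its loss can be computed by dynamic programming. The state is the current coordinate and the partial sum of $z_i^2$, so there are $O(dm)$ states, each with $O(\sqrt m)$ transitions. ∎

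### B.7 Proof of Corollary 2

List $x_0$ first, followed by the entries $c_i^{(j)}$ in increasing order of $ij$. The entry $c_i^{(j)}$ has position at most $2(ij)^2$. Therefore $e_n(u)\le e^{(j)}_{\lfloor n/4\rfloor}(u)$ whenever $n\ge4\log_2j+2$. For smaller $n$ use $e_n(u)\le\|u-x_0\|$. Summing proves the first claim.

For the second, list in order the sets $B_0,B_1,\ldots$ that Lemma 8 gives for $S_j$. The resulting code has $A_0=B_0$ and $A_{k+2}\supseteq B_k$. Now use (8). ∎

## Appendix C. The Proofs for Section 5

### C.1 Proof of Theorem 2

**The domain and the code.** Set $\varepsilon_T=0$ and define $a\in\mathbb R^T$ by
$$a=\sum_{m=1}^T(\varepsilon_{m-1}-\varepsilon_m)\frac{\mathbf 1_{\{1,\ldots,m\}}}{\sqrt m}.$$
The triangle inequality gives $(\sum_{i>n}a_i^2)^{1/2}\le\varepsilon_n$. Summation by parts gives
$$A:=\sum_ia_i=\sum_{m=1}^T\varepsilon_{m-1}(\sqrt m-\sqrt{m-1})\ge\frac12\sum_{m=1}^T\frac{\varepsilon_{m-1}}{\sqrt m}.$$
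Discard the trailing zero coordinates and let $\mathcal X=\prod_i[0,a_i]$. List its vertices so that the first $2^n$ are those supported on the first $n$ coordinates, and then continue arbitrarily. The diameter and distortion bounds follow.

**The instances.** Put $p_i=a_i/A$ and $\omega=1/(32\sqrt T)$. Let the $\eta_i$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a sign vector $\sigma$, define
$$F_\sigma(x;\eta)=\frac12\sum_i(\sqrt{p_i}\,\eta_i-\omega\sigma_i)x_i.$$
These losses are 1-Lipschitz, and their mean has a vertex as its unique minimizer. Let $\hat\sigma_i=1$ if the $i$-th coordinate of the output is at least $a_i/2$, and $\hat\sigma_i=-1$ otherwise. The error is at least
$$\frac{\omega A}4\sum_ip_i\mathbf 1\{\hat\sigma_i\ne\sigma_i\}.\tag{9}$$

**The information in one call.** Condition on the method's internal randomness. Given the past, the $t$-th answer is a function of $P_t(\eta-m)$, where $m_i=\omega\sigma_i/\sqrt{p_i}$ and $P_t$ is an orthogonal projection of rank at most two. Shifting $m$ by a vector $h$ has the same effect on the answer as shifting it by $P_th$.

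We use the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. Shifting one $\eta_i$ by $s$ gives distance at most $\pi^2s^2/4$, because the derivative of the square root of its density has squared $L^2$ norm $\pi^2/4$. This distance is subadditive over products and does not increase under maps. Hence flipping $\sigma_i$ changes the conditional law of the answer by
$$H_{t,i}\le\pi^2\omega^2(P_t)_{ii}/p_i.$$
It follows that $\sum_ip_i\sum_tH_{t,i}\le2\pi^2\omega^2T\le1/50$. For each $\sigma$, the indices with $\mathbb E_\sigma\sum_tH_{t,i}\le1/25$ thus have $p$-mass at least $1/2$.

**Testing.** Fix such an index. Let $(1+U_t)^2$, with $U_t\ge-1$, be the conditional likelihood ratio of the $t$-th answer after and before the flip. Under $\mathbb P_\sigma$,
$$\mathbb E_tU_t=-H_{t,i}/2,\qquad\mathbb E_tU_t^2\le H_{t,i}.$$
Therefore $\mathbb E\sum U_t^2\le1/25$ and $\mathbb E|\sum U_t|\le1/50+1/5$. By Markov's inequality, with probability at least $1/2$ both $\sum U_t^2\le1/4$ and $\sum U_t\ge-1$ hold.

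On this event $\log(1+U_t)\ge U_t-U_t^2$ for every $t$, so the full likelihood ratio is at least $e^{-5/2}$. The two error probabilities of any test therefore sum to at least $e^{-5/2}/2$. Averaging over $\sigma$, the expectation of (9) is at least $e^{-5/2}\omega A/32$. ∎

### C.2 Proof of Lemma 6

Translate so that $0\in\mathcal X$. Put $\tau=(2d)^{-1/2}$ and $B=9D/\tau$. Take independent random variables as follows:

- $\zeta$ is uniform on $[0,1]$;
- $b$ is uniform on $[-B,B]$;
- $\eta$ is $N(0,\tau^2I)$ conditioned on $\|\eta\|\le1$.

Define
$$F_u(x)=\tfrac12\big(\zeta\|x-u\|+\langle\eta,x\rangle+b\big).$$
Every sample is convex and 1-Lipschitz, and the mean is $\|x-u\|/4$.

We show that, for each query $(x,y)$, one measure of mass at most $M$ dominates the law of the answer for every $u$. The conditioning event has probability at least $1/2$, so at the cost of a factor two we may take $\eta$ to be Gaussian. We may assume $x\ne y$, since the answer to $(y,y)$ is a function of the answer to any $(x,y)$.

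Put $v=(x-y)/\|x-y\|$ and
$$m_u=\frac{\|x-u\|-\|y-u\|}{\|x-y\|}\in[-1,1],\qquad q_u=\|y-u\|-m_u\langle v,y\rangle.$$
Let $O_1=\zeta m_u+\langle\eta,v\rangle$ and $O_2=\zeta q_u+b$, and let $\eta^\perp$ be the component of $\eta$ orthogonal to $v$. Then
$$2F_u(x)-2F_u(y)=\|x-y\|O_1,\qquad2F_u(y)=O_2+\langle v,y\rangle O_1+\langle\eta^\perp,y\rangle.$$
So the answer is a function of $(O_1,O_2,\eta^\perp)$ that does not involve $u$. The vector $\eta^\perp$ is independent of $(O_1,O_2)$, and its law does not involve $u$ either. With $\phi$ the $N(0,\tau^2)$ density, $(O_1,O_2)$ has density
$$p_u(o_1,o_2)=\int_0^1\phi(o_1-\zeta m_u)\frac{\mathbf 1\{|o_2-\zeta q_u|\le B\}}{2B}\,d\zeta.$$
It suffices to bound all the $p_u$ by one function of integral at most $M/2$.

**Case 1: $\|y\|\le4D/\tau$.** Here $|q_u|\le2\|y\|+D\le B$. The second factor is at most $\mathbf 1\{|o_2|\le2B\}/(2B)$, whose integral is two.

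Consider $\int_0^1\phi(o_1-\zeta m_u)\,d\zeta$. If $|m_u|\le|o_1|/2$, it is at most $\phi(o_1/2)$. Otherwise $|o_1|<2$, and it is at most $\min\{1/\tau,1/|m_u|\}$. In both cases it is at most
$$\phi(o_1/2)+\mathbf 1\{|o_1|\le2\}\min\{1/\tau,2/|o_1|\}.$$
This function has integral $6+4\log(1/\tau)=6+2\log2d$. The product of the two integrals is $M/2$.

**Case 2: $\|y\|>4D/\tau$.** The function $\psi(z)=\|z-u\|-\|z\|$ satisfies $|\psi|\le D$, and $\|\nabla\psi(z)\|\le2D/\|z\|$ for $\|z\|>D$. Use the first bound if $\|x-y\|\ge\|y\|/2$. Otherwise use the second along the segment from $y$ to $x$. Either way,
$$|m_u-m_0|=\frac{|\psi(x)-\psi(y)|}{\|x-y\|}\le\frac{4D}{\|y\|}\le\tau.$$
It follows that $|q_u-q_0|\le5D\le B$. For each $\zeta$, the integrand defining $p_u$ is thus at most
$$\sup_{|s|\le\tau}\phi(o_1-\zeta m_0-s)\cdot\frac{\mathbf 1\{|o_2-\zeta q_0|\le2B\}}{2B}.$$
Its integral over $(o_1,o_2)$ is $2(1+2/\sqrt{2\pi})\le4\le M/2$.

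These dominating measures depend measurably on the query. Normalize them, and run the method with answers drawn from the normalized measures. Let $Q$ be the law of its output. Each true conditional answer law is at most $M$ times the simulated one, so induction over the $n$ calls proves the lemma. ∎

### C.3 Proof of Theorem 3

**The initial point.** Let $x_0\in\mathcal X$ be the mean output of the one-call procedure when its answer is $(0,0)$. Consider the loss $\zeta\|x-u\|$, with $\zeta$ uniform on $\{0,1\}$. Restricting to the event $\zeta=0$ and applying Jensen's inequality gives $\operatorname{err}_1(u)\ge\|x_0-u\|/4$.

**A codebook for each budget.** Fix $n$, take $Q$ from Lemma 6, and put $p=M^{-n}/2$. Let $B_u$ be the closed ball around $u$ of radius $8\operatorname{err}_n(u)$. On the instance $F_u$ we have $\mathbb E\|\hat x_n-u\|\le4\operatorname{err}_n(u)$. Markov's inequality and Lemma 6 give
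$$Q(B_u)\ge p\qquad\text{for every }u\in\mathcal X.$$

First put into the codebook every atom of $Q$ of mass at least $p$. There are at most $1/p$ of them. The balls $B_u$ that contain none of these atoms have radii bounded away from zero. Otherwise, by compactness, a sequence of them would shrink to a point. Every neighborhood of that point would have mass at least $p$ after the listed atoms are removed, so the point would be an unlisted atom of mass at least $p$.

Among these remaining balls, consider those disjoint from all balls chosen so far. Choose one whose radius is at most twice the infimum of their radii, add its center to the codebook, and repeat. The chosen balls are disjoint and each has mass at least $p$, so the process stops after at most $1/p$ choices.

Every remaining ball $B_u$ meets a chosen ball, and the first one it meets has at most twice its radius. Hence the codebook has at most $2/p=4M^n$ points, and every $u$ lies within $24\operatorname{err}_n(u)$ of one of them.

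List $x_0$ and then the codebooks for $n=1,2,\ldots$. The $n$-th codebook ends by position $1+4nM^n\le2^{\kappa n}$. This proves (6).

**The comparison.** Group the terms of $\gamma_T(u)$ into blocks of length $\kappa$. By (6),
$$\gamma_T(u)\le8\sqrt\kappa\operatorname{err}_1(u)+24\sqrt\kappa\sum_{n=1}^T\frac{\operatorname{err}_n(u)}{\sqrt n}\le32\sqrt\kappa\,H\Sigma,\qquad\Sigma=\sum_{n=1}^Tn^{-\alpha-1/2}.$$
For $\alpha\in[0,1/2]$,
$$c\log2T\le\Sigma\le CT^{1/2-\alpha}\min\Big\{\frac1{1-2\alpha},\log2T\Big\}.$$
With $r_\epsilon=D/T$ we have $\lambda\le C\log2T$. Hence $\|u-x_0\|\sqrt\lambda\le4H\sqrt\lambda\le CH\Sigma$ and $r_\epsilon/\sqrt T+R_T\le CD\log^2(2T)/T$. Substituting these bounds into Theorem 1 completes the proof. ∎
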